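# The Factor 2 in the Lipschitz Property of Rademacher Complexity Is Not Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composing a function class with an $L$-Lipschitz function that vanishes at the origin multiplies its Rademacher complexity, defined with absolute values, by at most $2L$. Ambroladze and Shawe-Taylor asked whether the factor 2 is optimal. We show that it is not: the best factor lies between $1.541$ and $15/8$. For every symmetric integrable distribution of the multipliers it is less than $1.981$, and for the Gaussian distribution it is less than $1.594$.

## Introduction

**Definition 1.** Let $\mu$ be a symmetric distribution on $\mathbb R$ with finite, nonzero first absolute moment, and let $\xi_1,\dots,\xi_l$ be independent with law $\mu$. On a sample $x_1,\dots,x_l$, the *empirical complexity* of a real-valued class $F$ is
$$\hat C_l(F)=\mathbb E\sup_{f\in F}\frac2l\Big|\sum_{i=1}^l\xi_if(x_i)\Big|.$$
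For uniform signs this is the Rademacher complexity $\hat R_l(F)$.

Generalization bounds involve the complexity of a class composed with a loss function. The following result removes the loss.

**Theorem 1** ([1]; for signs, [3, Theorem 4.12] and [2]). *If $A:\mathbb R\to\mathbb R$ is $L$-Lipschitz and $A(0)=0$, then $\hat C_l(A\circ F)\le 2L\,\hat C_l(F)$.*

Ambroladze and Shawe-Taylor [1] state this for all distributions with zero mean. Their proof pairs each multiplier with its negative, and we consider only symmetric distributions. They ask whether 2 is optimal, and report ratios of at most $4/3$ in simulations.

The standard example for the optimality of 2, from [3], applies *different* functions at two sample points. It therefore does not answer their question. We know of no earlier improvement of the factor valid for all $A$ and $F$. The recent work [4] compares non-symmetric multipliers with a dominating distribution, which is a different problem.

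## Lipschitz property with a smaller factor

Let $K(\mu)$ be the smallest constant that can replace 2 in Theorem 1, for all $l$, all samples, all $F$ and all $A$.

**Theorem 2.** *For every $\mu$ as in Definition 1,*
$$K(\mu)\le\frac{58+\sqrt2}{30}<1.981 .$$
*For the Rademacher distribution, $K(\mu)>1.541$, and for every $L$-Lipschitz $A$ with $A(0)=0$,*
$$\hat R_l(A\circ F)\le\frac{15}{8}\,L\,\hat R_l(F).$$

In particular, $4/3$ is not a valid factor either.

Let $K^*(\mu)\ge K(\mu)$ be the best constant when each index $i$ may have its own $L$-Lipschitz function $A_i$ with $A_i(0)=0$. The distance from $K^*(\mu)$ to 2 has the order of the Gini coefficient
$$G=\frac{\mathbb E\big||\xi_1|-|\xi_2|\big|}{2\,\mathbb E|\xi_1|}\in[0,1].$$

**Theorem 3.** *For every $\mu$ as in Definition 1,*
$$\frac2{1+G}\le K^*(\mu)\le 2-\frac G{36}.$$
*Thus $K^*(\mu)=2$ exactly when $\mu$ is a rescaled Rademacher distribution. If $\mu$ is Gaussian and $q$ is the median of $|g|$ for a standard normal $g$, then*
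$$\sqrt2\le K(\mu)\le K^*(\mu)\le 2e^{-q^2/2}<1.594 .$$

The idea is that the factor can be close to 2 only if a certain random norm is small half of the time. This forces two sample points to dominate. On two points, however, a single function $A$ does not increase the Rademacher complexity.

The middle step is a stability statement for Rademacher sums in normed spaces. Related stability results for the scalar Khinchin inequality are in [5, 6]. We use two theorems of Latała and Oleszkiewicz.

* **[8]** Every Rademacher sum $W$ in a normed space satisfies $\mathbb E\|W\|^2\le2(\mathbb E\|W\|)^2$.
* **[9]** Suppose $N$ is a seminorm of a centered Gaussian vector and $\mathbb P(N\le q)=\mathbb P(|g|\le q)$. Then $\mathbb P(N\le y)\ge\mathbb P(|g|\le y)$ for $y\ge q$, and the reverse inequality holds for $0\le y\le q$.

## Proofs

Take $L=1$ and drop the normalization $2/l$. Let $T=\{(f(x_i))_{i\le l}:f\in F\}$. By monotone convergence we may assume that $T$ is finite. Adding zeros, we may also assume $0\in T$ and $l\ge3$.

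Write $\xi_i=\varepsilon_iR_i$, with uniform signs $\varepsilon_i$ independent of $R_i=|\xi_i|$. Put $v_i=(t_i)_{t\in T}\in\ell_\infty(T)$ and $u_i=R_iv_i$. We must compare
$$Z=\max_{t\in T}\Big|\sum_i\xi_iA_i(t_i)\Big|\qquad\text{with}\qquad N=\Big\|\sum_i\varepsilon_iu_i\Big\|.$$
In Theorem 2, all $A_i$ equal $A$.

For an integrable $X\ge0$ define
$$\Lambda(X)=\sup_{c\ge0}\{2\,\mathbb E\min(X,c)-c\}.$$
This is the mean of the lower half of the distribution of $X$, and it is monotone in $X$. For fixed $R=(R_i)$, write $z=\mathbb E_\varepsilon Z$, $m=\mathbb E_\varepsilon N$, and $\Lambda=\Lambda(N)$, also computed over the signs. Throughout, $\kappa=\sqrt{2/\pi}$.

### Two contraction inequalities

**Lemma 1.** *For all $c\ge0$, $z\le c+2\,\mathbb E_\varepsilon(N-c)_+$. Consequently $z\le2m-\Lambda$.*

*Proof.* We start with the pairing argument of [1, 3]. For any $b:T\to\mathbb R$,
$$\max_t\{b(t)+R_iA_i(t_i)\}+\max_s\{b(s)-R_iA_i(s_i)\}\le\max_{t,s}\{b(t)+b(s)+R_i|t_i-s_i|\}.$$
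The right side equals the left side with $A_i$ replaced by the identity. Replacing the $A_i$ one at a time gives
$$\mathbb E_\varepsilon\max_t\Big\{b(t)+\sum_i\xi_iA_i(t_i)\Big\}\le\mathbb E_\varepsilon\max_t\Big\{b(t)+\sum_i\xi_it_i\Big\}.$$
Take $b=c\,\mathbf 1_{\{0\}}$. With $M(\varepsilon)=\max_t\sum_i\xi_iA_i(t_i)$, we get $\mathbb E_\varepsilon(M-c)_+\le\mathbb E_\varepsilon(N-c)_+$. The first claim follows because
$$Z=\max\{M(\varepsilon),M(-\varepsilon)\}\le c+(M(\varepsilon)-c)_++(M(-\varepsilon)-c)_+ .$$
For the second, note that $c+2\mathbb E_\varepsilon(N-c)_+=2m-(2\mathbb E_\varepsilon\min(N,c)-c)$, and optimize over $c$. ∎

The next lemma is where we need the same function at both points.

**Lemma 2.** $\ \mathbb E\max_t|\varepsilon_1A(t_1)+\varepsilon_2A(t_2)|\le\mathbb E\max_t|\varepsilon_1t_1+\varepsilon_2t_2|$.

*Proof.* Put $P=\max_t|t_1+t_2|$ and $Q=\max_t|t_1-t_2|$. We need to show, for $t,s\in T$, that
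$$|A(t_1)+A(t_2)|+|A(s_1)-A(s_2)|\le P+Q.$$
The left side is $\sum_{j=1}^4\eta_jA(y_j)$, where $y=(t_1,t_2,s_1,s_2)$ and the signs $\eta_j$ have product $-1$. Count zero as positive.

Suppose first that some $y_j,y_k$ have the same sign while $\eta_j\ne\eta_k$, with $|y_k|\le|y_j|$. These two terms contribute at most $|y_j|-|y_k|$, so the sum is at most $\sum_i|y_i|-2|y_k|$. If $y_k$ is a coordinate of $s$, this is at most
$$(|t_1|+|t_2|)+\big||s_1|-|s_2|\big|\le\max(P,Q)+\min(P,Q).$$
The same argument applies if $y_k$ is a coordinate of $t$.

Otherwise $\eta_j$ is a nonconstant function of the sign of $y_j$, so an odd number of the $y_j$ are negative. One of $(t_1,t_2)$ and $(s_1,s_2)$ then has equal signs, and the other has opposite signs. Hence the sum is at most $\sum_i|y_i|\le P+Q$. ∎

### The lower half of a Rademacher sum

The first estimate adapts Haagerup's Fourier method [7].

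**Lemma 3.** *Let $S=\sum_ia_i\varepsilon_i$ with real $a_i$ and $s^2=\sum_ia_i^2>0$. Let $Y$ be integrable and independent of $S$. Then*
$$\Lambda(|S+Y|)\ge0.313\,s-0.8\,s^{-3}\sum_ia_i^4 .$$

*Proof.* We may assume $s=1$ and all $a_i>0$. For $c>0$, let
$$h(x)=(1-|x|/c)_+=\int e^{\mathrm ixt}k(t)\,dt,\qquad k(t)=\frac{1-\cos ct}{\pi ct^2}\ge0 .$$
The weighted arithmetic–geometric mean inequality gives
$$\mathbb Eh(S+Y)\le\int\prod_i|\cos a_it|\,k(t)\,dt\le\sum_ia_i^2\int|\cos a_it|^{1/a_i^2}k(t)\,dt.$$
Since $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$, Poisson summation gives
$$|\cos at|^{1/a^2}\le\sum_{n\in\mathbb Z}e^{-(t-n\pi/a)^2/2}=\kappa a\sum_{j\in\mathbb Z}e^{-2a^2j^2}e^{2\mathrm iajt}.$$
The integral of this against $k$ is at most $\kappa a\sum_jh(2aj)$.

For $d>0$ and $y=\lfloor1/d\rfloor+\frac12$, we have
$$\sum_{j\in\mathbb Z}(1-|j|d)_+=2y-d\big(y^2-\tfrac14\big)\le\frac1d+\frac d4.$$
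Taking $d=2a/c$ bounds the integral by $\frac\kappa2(c+a^2/c)$. Since $\min(|x|,c)=c(1-h(x))$,
$$\Lambda(|S+Y|)\ge c\,\big(1-2\mathbb Eh(S+Y)\big)\ge c-\kappa c^2-\kappa\sum_ia_i^4.$$
Choose $c=1/(2\kappa)$, and use $1/(4\kappa)>0.313$ and $\kappa<0.8$. ∎

In the next two statements the vectors $u_i$ are fixed. They are numbered so that $\rho_i=\|u_i\|$ is nonincreasing. Put
$$\Delta=\rho_1-\rho_2,\qquad W=\sum_{i\ge3}\varepsilon_iu_i,\qquad w=\mathbb E_\varepsilon\|W\|.$$
Jensen's inequality gives $\rho_3\le w$. The following argument is in the spirit of Littlewood–Offord estimates [10].

**Lemma 4.** *With $\tau=\min\{(\rho_1+\rho_2)/3,\ \rho_2\}$,*
$$\Lambda\ge\min(\Delta,\tau)\qquad\text{and}\qquad\Lambda\ge\tfrac12\min(w,\tau).$$

*Proof.* Replacing $u_2$ by $-u_2$ if necessary, assume $\|u_1+u_2\|\ge\rho_1$. Fix $W$, and place the four numbers $\|\pm u_1\pm u_2+W\|$ at the corners of a square. By the triangle inequality:

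* two corners differing only in the sign of $u_j$ have mean at least $\rho_j$;
* one diagonal has mean at least $\rho_1$;
* the other diagonal has mean at least $\max(\Delta,\|W\|)$.

So every pair has mean at least $y=\min\{\max(\Delta,\|W\|),\tau\}$.

Put $\theta=(\rho_1+\rho_2)/3\ge y$ and $c=2\theta$. Suppose $k$ of the four numbers are below $c$, and let $\Sigma$ be their sum. Then
$$\psi:=2\,\mathbb E_{\varepsilon_1,\varepsilon_2}\min(N,c)-c=\Sigma/2+(2-k)\theta .$$

* If $k\le1$, then $\psi\ge\theta$.
* If $k=2$, then $\psi\ge y$.
* If $k=3$, the three corners span one edge of each kind and a diagonal. Hence $\Sigma\ge\rho_1+\rho_2+y$ and $\psi\ge(\theta+y)/2$.
* If $k=4$, then $\Sigma\ge4\rho_1\ge6\theta$ and $\psi\ge\theta$.

In every case $\psi\ge y$. Averaging over $W$ gives $\Lambda\ge\mathbb Ey$, which proves the first claim.

For the second, assume $w,\tau>0$. For $0\le\lambda\le1$ and $x\ge0$ we have $\min(x,\tau)\ge\lambda x-\lambda^2x^2/(4\tau)$. By [8], this gives $\Lambda\ge\lambda w-\lambda^2w^2/(2\tau)$. Take $\lambda=\min(1,\tau/w)$. ∎

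**Proposition 5.** *At least one of the following holds:*

* **(I)** $m\le8\Lambda$ *and* $\rho_1\le7\Lambda$;
* **(II)** $w\le2\Lambda$ *and* $\Delta\le\Lambda$.

*In either case $\Delta+\rho_3\le7\Lambda$.*

*Proof.* The last assertion follows from $\Delta+\rho_3\le\rho_1$ in case (I), and from $\rho_3\le w$ in case (II).

We may assume the vectors are not all zero. Rescale them so that
$$\max_{\|\varphi\|\le1}\sum_i\varphi(u_i)^2=1,$$
where $\varphi$ ranges over linear functionals. Then $\rho_1\le1$.

We recall the standard variance bound. Let $D_iN$ be half of the decrease in $N$ when $\varepsilon_i$ is flipped. If $\varphi$ norms $\sum_i\varepsilon_iu_i$, then $(D_iN)_+\le|\varphi(u_i)|$ for all $i$. Since $N$ is an even function of $\varepsilon$, its Walsh expansion has no terms of degree one. Therefore
$$2\operatorname{Var}N\le\sum_i\mathbb E(D_iN)^2=2\sum_i\mathbb E(D_iN)_+^2\le2 .$$
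Taking $c=m$ in the definition of $\Lambda$ gives $\Lambda\ge m-\mathbb E|N-m|\ge m-1$. Thus **(I) holds whenever $\Lambda\ge1/7$**.

Choose $\varphi$ attaining the maximum above, and set $a_i=|\varphi(u_i)|\le\rho_i$. Then $\sum_ia_i^2=1$ and $\Lambda\ge\Lambda(|\sum_ia_i\varepsilon_i|)$. There are four cases.

*Case 1: $\rho_2<1/7$.* Put $S=\sum_{i\ge2}a_i\varepsilon_i$ and $s^2=1-a_1^2$. If $s\ge3/5$, Lemma 3 with $Y=a_1\varepsilon_1$ gives
$$\Lambda\ge0.313\,s-\frac{0.8}{49\,s}>0.16>\frac17.$$
If $s<3/5$, then $a_1>4/5$. Use $|a_1\varepsilon_1+S|\ge a_1+\varepsilon_1S$ and $c=a_1$ to get $\Lambda\ge a_1-\mathbb E|S|>1/5$.

*Case 2: $\rho_2\ge1/7$ and $\Delta\ge1/7$.* Here $\tau\ge1/7$, so $\Lambda\ge1/7$ by Lemma 4.

*Case 3: $\Delta<1/7$ and $\rho_1+\rho_2<6/7$.* Here $\rho_1<1/2$ and $\rho_2<3/7$, so
$$\sum_ia_i^4\le\tfrac14a_1^2+\tfrac9{49}(1-a_1^2)\le\tfrac1{16}+\tfrac{27}{196}<0.21 .$$
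Lemma 3 gives $\Lambda\ge0.145>1/7$.

*Case 4: $\Delta<1/7$ and $\rho_1+\rho_2\ge6/7$.* Here $\rho_2>5/14$ and $\tau\ge2/7$. If $w\ge2/7$, Lemma 4 gives $\Lambda\ge1/7$. Otherwise it gives $\Lambda\ge w/2$ and $\Lambda\ge\Delta$, which is (II). ∎

### Proof of Theorem 2 for signs

Here all $R_i=1$. In case (I), Lemma 1 gives $z\le2m-m/8=\frac{15}8m$.

In case (II), apply Lemma 2 to the two leading coordinates and Lemma 1 to the others:
$$z\le\mathbb E\|\varepsilon_1u_1+\varepsilon_2u_2\|+2w\le m+4\Lambda .$$
Adding four times the inequality $z\le2m-\Lambda$ yields $z\le\frac95m\le\frac{15}8m$.

For the lower bound, let $l=n+1$, $\delta=n^{-1/2}$ and $F=\{f,-f\}$, where $f$ takes the values $(1,\delta,\dots,\delta)$ on the sample. Define
$$A(t)=|t|\quad(t\ge-\delta),\qquad A(t)=t+2\delta\quad(t\le-\delta).$$
With $S=\delta\sum_{i\ge2}\xi_i$, we have $N=|\xi_1+S|$ and
$$Z=\max\{|S+\xi_1|,\ |S-(1-2\delta)\xi_1|\}\ge|S|+(1-2\delta)|\xi_1|.\tag{1}$$
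Letting $n\to\infty$, the central limit theorem and uniform integrability give
$$K(\mu)\ge\frac{1+\kappa}{\mathbb E|1+g|}=\frac{1+\kappa}{\kappa e^{-1/2}+\mathbb P(|g|\le1)}>1.541.\qquad∎$$

### Proof of Theorem 2 for general $\mu$

Normalize $\mathbb ER_i=1$. Then
$$\mathbb E|R_1-R_2|=2G,\qquad\mathbb E\min(R_1,R_2)=1-G,\qquad\mathbb E\max(R_1,R_2)=1+G.$$
Now number the coordinates so that $\alpha_i=\|v_i\|$ is nonincreasing. For each value of $R$, the quantities $\rho_j,\Delta,w$ refer to the vectors $u_i$ rearranged by decreasing norm, with ties broken by index. Let $B$ be the event that the two leading indices in this rearrangement are not $\{1,2\}$.

**Step 1: the first two coordinates.** Put
$$z_{12}=\mathbb E_\varepsilon\max_t|\xi_1A(t_1)+\xi_2A(t_2)|,\qquad m_0=\mathbb E\|\varepsilon_1v_1+\varepsilon_2v_2\|.$$
Jensen's inequality gives $\alpha_1\le m_0\le\mathbb Em$. By Lemma 2,
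$$z_{12}\le\min(R_1,R_2)\,m_0+|R_1-R_2|\,\alpha_1,$$
so $\mathbb Ez_{12}\le(1+G)\,\mathbb Em$.

We also have $\mathbb Ez_{12}\le\alpha_1+\alpha_2$. By exchangeability and convexity,
$$\mathbb Em\ge\mathbb E\max(\alpha_1R_1,\alpha_2R_2)\ge\tfrac12(\alpha_1+\alpha_2)(1+G).$$
So $\mathbb Ez_{12}\le\frac2{1+G}\mathbb Em$. The geometric mean of the two bounds is
$$\mathbb Ez_{12}\le\sqrt2\,\mathbb Em.\tag{2}$$

**Step 2: the event $B$.** For $y\ge0$, let $n$ count the indices with $\alpha_iR_i>y$, and let $n'$ count those among them with $i\ge3$. The probabilities $p_i=\mathbb P(\alpha_iR_i>y)$ are nonincreasing in $i$. We claim that
$$\mathbb P(n=2,\ n'\ge1)\le\mathbb P(n=1)+\mathbb P(n\ge3).\tag{3}$$

Suppose $p_2\le1/2$. Then
$$\mathbb P(n\text{ odd})=\tfrac12\Big(1-\prod_i(1-2p_i)\Big)\ge\tfrac12\,\mathbb P(n\ge1).$$
Indeed, the product is at most $\prod_i(1-p_i)$ if $p_1\le1/2$, and it is nonpositive otherwise. Hence $\mathbb P(n=2)\le\mathbb P(n\text{ odd})$, which implies (3).

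Suppose $p_2>1/2$. Then $n-n'$ is independent of $n'$ and takes each of the values 0 and 1 with probability at most $1/2$. Hence $\mathbb P(n=2,\,n'\ge1)\le\mathbb P(n\ne2,\,n'\ge1)$, which again implies (3).

The sets of levels $y$ at which $n=1$, $n=2$ and $n\ge3$ have lengths $\Delta$, $\rho_2-\rho_3$ and $\rho_3$, respectively. On $B$, the equality $n=2$ forces $n'\ge1$. Integrating (3) and using Proposition 5,
$$\mathbb E\big[(\rho_2-\rho_3)\mathbf 1_B\big]\le\int_0^\infty\mathbb P(n=2,\,n'\ge1)\,dy\le\mathbb E(\Delta+\rho_3)\le7\,\mathbb E\Lambda.\tag{4}$$

**Step 3: conclusion.** For every $R$,
$$z\le z_{12}+2(\rho_2-\rho_3)\mathbf 1_B+15\Lambda .$$
In case (I), this holds because $z\le2m-\Lambda\le15\Lambda$. In case (II) outside $B$, we have $z\le z_{12}+2w\le z_{12}+4\Lambda$. In case (II) on $B$,
$$z\le\rho_1+\rho_2+2w=2(\rho_2-\rho_3)+2\rho_3+\Delta+2w\le2(\rho_2-\rho_3)+9\Lambda.$$
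Taking expectations and using (2) and (4),
$$\mathbb Ez\le\sqrt2\,\mathbb Em+29\,\mathbb E\Lambda.$$
Adding 29 times $\mathbb Ez\le2\mathbb Em-\mathbb E\Lambda$ gives $30\,\mathbb Ez\le(58+\sqrt2)\,\mathbb Em$. ∎

### Proof of Theorem 3

For the lower bound we use the example of [3]: $T=\{\pm(1,1)\}$, $A_1(t)=t$, $A_2(t)=|t|$. Then $Z=R_1+R_2$ and $\mathbb EN=\mathbb E\max(R_1,R_2)$, so the ratio is $2/(1+G)$.

For the upper bound keep the notation of the preceding proof. Proposition 5 and (4) do not involve the functions $A_i$. By Lemma 1 we may assume $G>0$.

For every $R$,
$$m\le2(\rho_2-\rho_3)+8\Lambda.$$
This is immediate in case (I), and follows from $m\le\rho_1+\rho_2+w$ in case (II). Next, $\mathbb P(n=2)\le\mathbb P(n=2,\,n'\ge1)+p_1$, so (4) gives
$$\mathbb E(\rho_2-\rho_3)\le7\,\mathbb E\Lambda+\alpha_1.$$
Conditioning on $R_2,\dots,R_l$ shows that $\mathbb P(n\text{ odd})\ge p_1(1-p_1)$. Therefore
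$$G\alpha_1=\int_0^\infty p_1(1-p_1)\,dy\le\mathbb E(\Delta+\rho_3)\le7\,\mathbb E\Lambda.$$
Together these give $\mathbb Em\le(22+14/G)\,\mathbb E\Lambda\le(36/G)\,\mathbb E\Lambda$. Lemma 1 now yields $K^*(\mu)\le2-G/36$.

Finally, let $\mu$ be standard Gaussian. Example (1) gives $K(\mu)\ge\sqrt2$.

For the upper bound, assume $N\not\equiv0$ and rescale so that $N$ has median $q$. Put $a=\mathbb E(N-q)_+$ and $b=\mathbb E\min(N,q)$, and let $a_0,b_0$ be the same quantities for $|g|$. By [9], $a\le a_0$ and $b\ge b_0$. Also $b_0\ge q/2$, so $(q+2a)/(b_0+a)$ is nondecreasing in $a$. Averaging Lemma 1 over $R$ with $c=q$,
$$\frac{\mathbb EZ}{\mathbb EN}\le\frac{q+2a}{b+a}\le\frac{q+2a_0}{b_0+a_0}=2e^{-q^2/2}.$$
The last equality uses $a_0=\kappa e^{-q^2/2}-q/2$ and $a_0+b_0=\kappa$. ∎

**Question.** What are the exact constants? We have not determined them. The Rademacher value of $K$ lies in $(1.541,\,1.875]$, and the Gaussian value lies in $[\sqrt2,\,1.594)$.

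## Lipschitz functions on an interval

A second question in [1] is whether the factor 2 can be removed from the bound given there for the class below. It can, for every $\mu$ in Definition 1.

**Theorem 4.** *Let $H$ be the class of $L$-Lipschitz functions on $[0,1]$ that vanish at some point. For every sample in $[0,1]$,*
$$\hat C_l(H)\le L\,\hat C_l(\{\mathbf 1\}),$$
*with equality when all $x_i=1$.*

*Proof.* Put $S^-(y)=\sum_{x_i\le y}\xi_i$ and $S^+(y)=\sum_{x_i>y}\xi_i$. If $f\in H$ and $f(y_0)=0$, then
$$\Big|\sum_i\xi_if(x_i)\Big|=\Big|\int_{y_0}^1f'S^+\,dy-\int_0^{y_0}f'S^-\,dy\Big|\le L\int_0^1\max(|S^+|,|S^-|)\,dy.$$
The integrand equals $\frac12(|S^++S^-|+|S^+-S^-|)$. By symmetry and independence, its expectation is $\mathbb E|\sum_i\xi_i|$ for every $y$. When all $x_i=1$, the function $f(x)=Lx$ gives equality. ∎
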